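\documentclass[11pt]{article}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\ra{\rightarrow}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\JJ{\mathcal{J}}
\def\CC{\mathcal{C}}
\def\DD{\mathcal{D}}
\def\EE{\mathcal{E}}
\def\GG{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\RR{\mathcal{R}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{The number of intervals that scans and average likelihood ratios need for optimal detection of a jump in a density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of whether a known density is elevated by an unknown factor on an unknown interval. For a sample of size $n$, Rivera and Walther (2013) scan $O(n)$ intervals whose endpoints are order statistics with prespecified ranks. We determine how small such an approximating set can be for any test that thresholds a sum of arbitrary functions of the individual intervals. This class contains scans with any critical values and average likelihood ratios with any weights.

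For these tests, linear size is not necessary for the detection guarantee of Rivera and Walther, and it is not sufficient for detecting every detectable bump. Their guarantee requires $(\frac{9}{16}+o(1))\,n\log\log n/\log n$ intervals. Detecting every detectable bump of null probability at most $\frac12$, including very narrow and tall ones, is possible with $O(n\log\log n)$ intervals and impossible with $o(n\log\log n)$. If these bumps exceed the detection boundary by $b_n$ standard deviations, where $b_n\ra\infty$ slowly, then $(3+o(1))\,n\log\log n/b_n^2$ intervals are required. A penalized scan attains both constants. The lower bounds rest on a comparison theorem: against a small bump at a random location, no test in the class does essentially better than the scan over the same intervals.
\end{abstract}

\noindent\textbf{Running headline}: The size of approximating sets.

\section{Introduction and overview of results}\label{intro}

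Let $X_1,\ldots,X_n$ be i.i.d.\ on $[0,1]$ with density
\begin{equation}\label{model}
f_{r,I}(y)=\frac{r1(y\in I)+1(y\notin I)}{r|I|+1-|I|},
\end{equation}
where the interval $I$ and the factor $r\geq1$ are unknown. We test $H_0:r=1$ at a fixed level $\alpha\in(0,1)$. Any known null density reduces to this case by the probability integral transform, and so does a Poisson process with known baseline after conditioning on the number of events. Write $F$ for the distribution (\ref{model}) and set
\[
\lam:=n|I|,\qquad m:=nF(I),\qquad L:=\log n,\qquad L_c:=\log\frac{en}{c}.
\]
Thus $\lam$ and $m$ are the expected counts in $I$ under the null hypothesis and under the alternative.

Rivera and Walther~(2013) prove that a penalized scan and a condensed average likelihood ratio have asymptotic power one whenever
\begin{equation}\label{RW}
\frac{m-\lam}{\sqrt m}\;\geq\;\sqrt{2L_m}+b_n\qquad\text{with }b_n\ra\infty .
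\end{equation}
Their central device is an approximating set of intervals $[X_{(j)},X_{(k)}]$, adapted from Walther~(2010). It has $O(n)$ elements for the scan and $O(n\log^2n)$ elements for the average. We ask how far such a set can be thinned. There are two answers, because (\ref{RW}) is not necessary for detection on the smallest scales. If $|I|=n^{-3}$, for example, then the smallest spacing reveals the bump as soon as $m\ra\infty$, while (\ref{RW}) asks for $m\geq(2-o(1))\log n$.

Our lower bounds hold for all \emph{additive tests}, which reject for large values of $\sum g_{jk}(X_{(j)},X_{(k)})$. The sum runs over a prespecified set of pairs of ranks, and the functions $g_{jk}$ are arbitrary. For these tests we show the following.
\begin{itemize}
\item Suppose the test is to detect every bump with $|I|\leq\frac12$ that can be detected when $r$ and $|I|$ are known. Then $O(n\log\log n)$ intervals suffice and $o(n\log\log n)$ do not. In particular, no set of linear size will do. A slowly growing margin of $b_n$ standard deviations above the detection boundary requires $(3+o(1))\,n\log\log n/b_n^2$ intervals (Theorem~\ref{opt}).
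\item Suppose the test is only to detect the bumps satisfying (\ref{RW}). Then the smallest set is sublinear, of size $(\frac9{16}+o(1))\,n\log\log n/\log n$ (Theorem~\ref{rw}).
\end{itemize}
The best sets are simple. They keep every third, respectively every second, pair of points of a grid. The constant $3$ comes from the thinnest covering of the plane by translates of a triangle. The constant $\frac9{16}$ comes from the cubic term of the log likelihood ratio. We also show that the counts in $n^{1+o(1)}$ nonrandom intervals never suffice for the first task (Proposition~\ref{fixed}).

Scale penalties go back to D\"umbgen and Spokoiny~(2001). Sparse systems of intervals were constructed by Arias-Castro et al.~(2005), Walther~(2010), Chan and Walther~(2013), Sharpnack and Arias-Castro~(2016), Walther and Perry~(2022) and K\"ohne and Mies~(2025). These papers show that particular systems are rich enough, whereas our main concern is a lower bound for all systems. Li et al.~(2020) develop the optimality theory of the Rivera--Walther set further for $m>\log^2n$. Fromont et al.~(2021) give minimax separation rates for Poisson processes. Ameen and Hajek~(2026) give necessary and sufficient conditions for detecting a given number of points planted in an arc of known length.

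The main difficulty is that a sum can pool weak evidence from many intervals, and its terms can cancel. Hence it is not enough to exhibit a bump that is poorly approximated by every interval in the set. Theorem~\ref{compare} closes this gap. Its proof treats an additive test as a threshold function of degree two. We borrow the idea that such a function is insensitive to a single coordinate from Diakonikolas et al.~(2010), and the comparison of a polynomial with its derivative from Kane~(2014). Lower bounds for polynomial threshold tests in a different problem were obtained by Diakonikolas et al.~(2025).

\section{The penalized scan on thinned approximating sets}\label{scan}

An approximating set is a nonrandom set $\JJ=\JJ_n$ of pairs $1\leq j<k\leq n$. For a given pair we always write $c:=k-j$ and $t:=n(X_{(k)}-X_{(j)})$. We use the Poisson form of the log likelihood ratio and its signed root,
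\[
K(c,t):=c\log\frac ct-c+t,\qquad K_{jk}:=K(c,t),\qquad Z_{jk}:=\operatorname{sign}(c-t)\sqrt{2K_{jk}} .
\]
Following Rivera and Walther~(2013), the \emph{penalized scan} on $\JJ$ is
\[
P(\JJ):=\max_{(j,k)\in\JJ}\bigl(Z_{jk}-\sqrt{2L_c}\bigr).
\]
It rejects if $P(\JJ)$ exceeds its $(1-\alpha)$-quantile under $H_0$.

For large intervals we keep their construction, up to constants. Let $\CC(s_0)$ be the union, over all $i$ with $s_0/2<2^i\leq n$, of the pairs with $2^{i-1}\leq k-j\leq2^{i+1}$ whose entries are multiples of $\lceil2^i/(4\sqrt{L_{2^i}})\rceil$. Level $i$ has at most $32nL_{2^i}2^{-i}$ pairs, so $\#\CC(s_0)=O(nL/s_0)$.

For small intervals we use finer levels and a congruence condition. Let $\eta:=(\log L)^{-1/2}$ and $m_i:=(1+\eta)^i$ for $i\geq0$. For an integer $d\geq1$ and $q\in\{1,2,3\}$ define
\[
\GG_i(d,q):=\bigl\{(j,k):\ 1\leq j<k\leq n,\ \ j,k\in d\mathbb Z,\ \ j+k\in qd\mathbb Z,\ \ m_i-3d\leq k-j\leq m_{i+1}+d\bigr\}.
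\]
Counting first $j$ and then $k$ gives
\begin{equation}\label{count}
\#\GG_i(d,q)\leq\frac{n\eta m_i}{qd^2}+\frac{5n}d .
\end{equation}
Fix $\delta\in(0,\frac12)$. For $1\leq b\leq L$ our first set is
\[
\JJ_{opt}(b,\delta):=\CC(Lb^2)\ \cup\bigcup_{b^2/4\leq m_i\leq Lb^2}\GG_i\Bigl(\bigl\lceil\tfrac13(1-\delta)b\sqrt{m_i}\bigr\rceil,3\Bigr).
\]
The second set, $\JJ_{RW}(\delta)$, is the union of the following parts:
\begin{itemize}
\item $\GG_i\bigl(\lceil\frac23(1-\delta)\sqrt{2Lm_i}\rceil,2\bigr)$ for $L^{1+\delta}\leq m_i\leq L^{2-\delta}$;
\item $\GG_i\bigl(\lceil\frac1{10}\sqrt{Lm_i}\rceil,1\bigr)$ for the other $m_i\in[L,L^2]$;
\item $\CC(L^2)$, and the $O(L^4)$ boundary pairs with $k\leq L^2$ or $j\geq n-L^2$.
\end{itemize}
Each set uses at most $(1+o(1))\eta^{-1}\log L$ of the levels $m_i$. The terms $5n/d$ in (\ref{count}) form geometric series and are negligible. Hence
\begin{equation}\label{sizes}
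\#\JJ_{opt}(b,\delta)\leq\bigl(3+O(\delta)+o(1)\bigr)\frac{n\log L}{b^2},\qquad
\#\JJ_{RW}(\delta)\leq\Bigl(\frac9{16}+O(\delta)+o(1)\Bigr)\frac{n\log L}L .
\end{equation}

\begin{Proposition}\label{boole}
On both sets the critical value of the penalized scan is bounded above.
\end{Proposition}

The union bound of Rivera and Walther applies. Under $H_0$ the length $X_{(k)}-X_{(j)}$ is distributed as $X_{(c)}$, and Chernoff's bound gives $\Pr(nX_{(c)}\leq y)\leq e^{-K(c,y)}$ for $y<c$. Thus $\Pr(Z_{jk}>u)\leq e^{-u^2/2}$ for $u>0$. Both sets have $O(n2^{-i}L_{2^i}^6)$ pairs with $2^i\leq c<2^{i+1}$. For $2^i\leq8L^3$ this holds even for the set of all pairs, and for larger $i$ only $\CC$ contributes. Therefore
\[
\Pr(P(\JJ)>\kappa)\leq C\sum_{2^i\leq n}L_{2^i}^6\exp\bigl(-\kappa\sqrt{L_{2^i}}\bigr),
\]
which tends to $0$ as $\kappa\ra\infty$, uniformly in $n$. This proves Proposition~\ref{boole}.

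\section{Additive tests}\label{additive}

An \emph{additive test} on $\JJ$ rejects if
\begin{equation}\label{T}
\sum_{(j,k)\in\JJ}g_{jk}\bigl(X_{(j)},X_{(k)}\bigr)
\end{equation}
exceeds a critical value. The $g_{jk}$ are measurable real functions that may depend on $n$. They need not be positive, monotone, integrable or translation invariant. A weighted average of likelihood ratios has this form. So does a scan with any critical values, since $g_{jk}$ can be the indicator that the local test rejects. All tests below have level at most $\alpha$.

Call a pair $(j,k)$ \emph{near} $I$ if both $X_{(j)}$ and $X_{(k)}$ are within distance $L^7/n$ of $I$.

\begin{Theorem}\label{compare}
There is a universal constant $C_0$ with the following property. Let $1\leq m\leq L^2$ and $\log r=o(L)$, and draw $I$ uniformly among the subintervals of $[0,1]$ of length $\lam/n$. Let $\EE$ be the event that some $(j,k)\in\JJ$ near $I$ satisfies
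\begin{equation}\label{large}
K_{jk}\geq L-C_0\log(rL).
\end{equation}
Then every sequence of additive tests on $\JJ$ has power at most $\alpha+(1-\alpha)\Pr(\EE)+o(1)$.
\end{Theorem}

So an additive test can have power one only if a single interval of $\JJ$ carries nearly all of the evidence needed for rejection. There is no assumption on the size or the structure of $\JJ$. Some restriction on the test is unavoidable, because the $n-1$ pairs $(j,j+1)$ determine the ordered sample. The theorem does not cover tests that combine intervals in other ways than (\ref{T}), or that choose the ranks after looking at the data.

\section{Optimality}\label{optimality}

We first identify the detectable bumps. Let $m_*=m_*(\lam)$ be the unique root $c>\lam$ of $K(c,\lam)=L_c$, and set
\[
z:=\frac{m-m_*}{\sqrt m}.
\]

\begin{Proposition}\label{boundary}
Consider a sequence $(\lam,m)$ with $\lam\leq n/2$. Tests that may depend on $(\lam,m)$ and have asymptotic power one, uniformly in the location of $I$, exist if and only if $z\ra\infty$.
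\end{Proposition}

The necessity follows from a standard truncated second moment argument. We say that a test provides \emph{optimal detection} if its power tends to one along every sequence of alternatives with $\lam\leq n/2$ and $z\ra\infty$. Condition (\ref{RW}) implies $z\geq b_n$, see Section~\ref{prelim}. The example in the Introduction shows that the converse fails.

We say that a class of alternatives has \emph{critical size} $N_n$ if both of the following hold.
\begin{itemize}
\item For every $\delta>0$, the penalized scan on some set with $\#\JJ\leq(1+\delta+o(1))N_n$ has asymptotic power one uniformly over the class.
\item Every additive test with asymptotic power one uniformly over the class has $\#\JJ\geq(1-o(1))N_n$.
\end{itemize}

\begin{Theorem}\label{opt}
(a) For every $\delta>0$, the penalized scan on some set with $\#\JJ\leq(\delta+o(1))\,n\log\log n$ provides optimal detection. No additive test with $\#\JJ=o(n\log\log n)$ does.

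(b) Let $b_n\ra\infty$ with $\log b_n=o(\log\log n)$. The alternatives with $\lam\leq n/2$ and $z\geq b_n$ have critical size
\[
\frac{3\,n\log\log n}{b_n^2}.
\]
\end{Theorem}

\begin{Theorem}\label{rw}
Let $b_n\ra\infty$ with $\log b_n=o(\log\log n)$. The alternatives satisfying (\ref{RW}) have critical size
\[
\frac9{16}\,\frac{n\log\log n}{\log n}.
\]
The upper bound is attained by the sets $\JJ_{RW}(\delta)$, on which the penalized scan has asymptotic power one under (\ref{RW}) for every $b_n\ra\infty$.
\end{Theorem}

Both formulas have a geometric meaning. Represent a bump by the ranks of its first and last observation, which form a point in the plane. Each pair in $\JJ$ detects the bumps in a small region around it, and by Theorem~\ref{compare} these regions must cover almost all bumps.

In Theorem~\ref{opt} the decisive bumps have $1\ll m\ll\log n$ and $r\ra\infty$. An interval may miss $b_n\sqrt m$ of their observations, but it may not contain a single observation from outside. The region is therefore a triangle of area $b_n^2m/2$, and a covering by translates of a triangle has density at least $\frac32$.

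In Theorem~\ref{rw} the decisive bumps have $\log n\ll m\ll\log^2n$ and $r\ra1$. Condition (\ref{RW}) ignores the cubic term of the log likelihood ratio, and this term pays for a total error of $\frac23\sqrt{2Lm}$ in the two ranks. The region is an $\ell^1$-ball of area $\frac{16}9Lm$, and such balls tile the plane.

In both cases the area is proportional to $m$. Every doubling of $m$ then costs the same number of intervals, and this produces the factor $\log\log n$. The factor grows very slowly, and we make no claim about the best set for a given sample size.

Rivera and Walther also consider a scan $P_n^0$ over nonrandom intervals, and they point out that it is unclear how fine these should be. For optimal detection in the present sense, no choice of nearly linear size works, however the counts are combined.

\begin{Proposition}\label{fixed}
A test that depends on the data only through the counts in $n^{1+o(1)}$ nonrandom intervals does not provide optimal detection.
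\end{Proposition}

\section{Proofs}\label{proofs}

We argue along arbitrary sequences of alternatives, which gives the uniform statements. The letter $C$ denotes universal constants, $n$ is large, and `w.h.p.' means with probability tending to one.

\subsection{Preliminary results}\label{prelim}

\noindent{\bf 1.} We have $K(c,t)=c\,\psi(1-t/c)$, where
\begin{equation}\label{psi}
\psi(x):=-\log(1-x)-x=\frac{x^2}2+\frac{x^3}3+\cdots\qquad(|x|<1).
\end{equation}
For $c>\lam$ we have $2K(c,\lam)\leq c\log^2(c/\lam)$, so the derivative of $\sqrt{2K(c,\lam)}$ in $c$ is at least $c^{-1/2}$. Hence
\begin{equation}\label{slope}
\sqrt{2K(c,\lam)}-\sqrt{2K(c',\lam)}\geq\frac{c-c'}{\sqrt c}\qquad(\lam\leq c'\leq c).
\end{equation}
The inequality $\log y\leq y-1$ gives, for all positive arguments,
\begin{equation}\label{perturb}
K(c,t)\leq K(c,t')+\frac{|c-t|\,|t'-t|}t,\qquad\text{in particular}\quad K(c,t)\leq\frac{(c-t)^2}t .
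\end{equation}
If (\ref{RW}) holds, then $m':=m-b_n\sqrt m\geq\lam+\sqrt{2mL_m}$. By (\ref{psi}), and since $cL_c$ increases on $(0,n]$, we get $K(m',\lam)\geq mL_m/m'\geq L_{m'}$. Thus $m'\geq m_*$, that is, $z\geq b_n$.

\medskip
\noindent{\bf 2.} Set $x:=1-\lam/m$ and $\eps:=(m-\lam)/(n-\lam)\leq m/n$. Then $f_{r,I}=1-\eps+\eps1_I/|I|$ and $r=m/(\lam(1-\eps))$. Let $m\ra\infty$, and let $j_I$ and $k_I$ be the ranks of the first and the last observation in $I$. Then
\begin{equation}\label{s}
s:=k_I-j_I=m+O_p(\sqrt m).
\end{equation}
Suppose $(j,k)$ is a function of $(j_I,k_I)$ with $j_I\leq j<k\leq k_I$ and $c\geq s/2$. Given $(j_I,k_I)$, the ratio $t/\lam$ is beta$(c,s+2-c)$. Hence
\begin{equation}\label{ratio}
\frac tc=\frac\lam m\bigl(1+O_p(m^{-1/2})\bigr).
\end{equation}

\medskip
\noindent{\bf 3.} Let $1\leq m\leq L^2$. Let $\RR$ be the event that the following two statements hold within distance $L^7/n$ of $I$.
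\begin{itemize}
\item The count in every interval $J$ differs from $nF(J)$ by at most $C(\sqrt{nF(J)\log L}+\log L)$.
\item We have $nF(J)\geq L^{-8}$ whenever $J$ joins two observations, or an observation and an endpoint of $I$.
\end{itemize}
Then $\Pr(\RR)\ra1$ for a suitable $C$. For the first statement, apply Bernstein's inequality to the $O(L^{14})$ intervals of a grid of $F$-mesh $1/n$, and use monotonicity. The expected number of violations of the second statement is $O(L^{-1})$.

For a pair near $I$ put $J:=[X_{(j)},X_{(k)}]$, $u:=nF(J)$ and $v:=nF(J\cap I)$. Then
\begin{equation}\label{tuv}
t=\frac\lam m\,v+\frac{u-v}{1-\eps}=u-xv+O(u\eps),\qquad u\eps=O(L^9/n).
\end{equation}
The next two lemmas describe the regions mentioned in Section~\ref{optimality}. In both, $\delta\in(0,\frac12)$ is fixed.

\begin{Lemma}\label{triangle}
Let $L^\delta\leq m\leq L^{1-\delta}$ and $z=b_n$, where $b_n\ra\infty$ and $\log b_n=o(\log L)$. Put $\rho:=b_n\sqrt m$. Then $\log r=o(L)$. On $\RR$, every pair near $I$ that satisfies (\ref{large}) has $j_I\leq j<k\leq k_I$ and $c\geq m-(1+o(1))\rho$.
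\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{triangle}:}
We have $m_*=m-\rho\sim m$. The equation $K(m_*,\lam)=L_{m_*}$ gives $\log(m_*/\lam)\sim L/m\geq L^\delta$, so $\lam\ra0$. With $h:=\log(m/\lam)-1$ it also gives
\[
m_*h=L+O(\rho),\qquad\log(rL)\sim h\sim L/m .
\]
So the right side of (\ref{large}) is $L-O(h)=(1-o(1))L$.

Suppose $J\not\subset I$. Then $\RR$ and (\ref{tuv}) yield $t\geq L^{-8}$ and $|c-t|=O(m+\sqrt{t\log L})$. If $t\geq m$, then $K_{jk}=O(m)$ by (\ref{perturb}). If $t<m$, then $c=O(m)$ and $K_{jk}=O(m\log L)$. Both bounds are $o(L)$, which contradicts (\ref{large}).

Hence $J\subset I$. Then $t=\lam u/m\leq\lam$ and
\[
K_{jk}=ch+c\log(c/u)+t .
\]
If $c<m/2$, this is at most $\frac m2(h+O(\log L))+1\sim L/2$, again a contradiction. If $c\geq m/2$, then $c\log(c/u)=O(\sqrt{m\log L})$ on $\RR$. So (\ref{large}) implies $(m_*-c)h\leq O(h+\rho+\sqrt{m\log L})=o(\rho h)$. \hfill$\Box$

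\begin{Lemma}\label{diamond}
Let $L^{1+\delta}\leq m\leq L^{2-\delta}$ and put $\rho:=\frac23\sqrt{2Lm}$. The following hold on $\RR$.

(a) If $|x\sqrt m-\sqrt{2L}|\leq L^{\delta/4}$, then every pair near $I$ that satisfies (\ref{large}) has $|j-j_I|+|k-k_I|\leq(1+o(1))\rho$.

(b) If $x\sqrt m\geq\sqrt{2L}-L^{\delta/4}$, then $Z_{jk}-\sqrt{2L}\ra\infty$ uniformly over the pairs with $|j-j_I|+|k-k_I|\leq(1-\delta)\rho$.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{diamond}:}
Assume first the hypothesis of (a). Then $x\ra0$, $r\ra1$, $\rho\sim\frac23xm$ and $x\sqrt L\geq L^{\delta/2}$. Also $t\sim u$ by (\ref{tuv}). If $u\leq\log^2L$, then $K_{jk}=O(\log^3L)$ on $\RR$, so such pairs play no role. Otherwise $c=u+O(\sqrt{u\log L})\sim u$. The signed root is smooth in $(c,t)$ and homogeneous of degree $\frac12$, so its gradient is $O(u^{-1/2})$ on $[u/2,2u]^2$. By (\ref{tuv}) and (\ref{psi}),
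\begin{equation}\label{Z}
Z_{jk}=\sqrt{2u\,\psi(xv/u)}+O(\sqrt{\log L})=\sqrt{2L}\,\Bigl\{\frac v{\sqrt{um}}\Bigl(1+\frac{xv}{3u}\Bigr)+o(x)\Bigr\}.
\end{equation}
Let $D:=nF(I\triangle J)=(m-v)+(u-v)$. Writing $v^2/(um)=(v/m)(v/u)$ shows that
\begin{equation}\label{overlap}
1-\frac D{m-D}\leq\frac{v^2}{um}\leq\frac1{1+D/m},
\end{equation}
where the left inequality requires $D<m$.

Under (\ref{large}) we have $|Z_{jk}|\geq\sqrt{2L}(1-o(x))$. By (\ref{Z}) and (\ref{overlap}) this forces $D\leq(\frac23+o(1))xm\sim\rho$. Then $J$ meets $I$, and $I\triangle J$ consists of the two intervals that join corresponding endpoints. Hence $|j-j_I|+|k-k_I|=D+o(\rho)$ on $\RR$, which proves (a).

On $\RR$ the pairs in (b) are near $I$ and have $D\leq(1-\delta+o(1))\rho$. Now (\ref{Z}) and (\ref{overlap}) give $Z_{jk}\geq\sqrt{2L}\,(1+(\delta-o(1))x/3)$, which proves (b) for these $x$. If $x$ is larger, then replacing it by $\sqrt{2L/m}$ in (\ref{tuv}) gives an upper bound for $t$. Since $Z_{jk}$ decreases in $t$, the same computation applies. \hfill$\Box$

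\medskip
For a convex body $Q$ in the plane, let $|Q|$ be its area and let $\vartheta(Q)\geq1$ be the least density of a covering of the plane by translates of $Q$. We use the theorem of Januszewski~(2010) that $\vartheta(Q)=\frac32$ for every triangle; see also Sriamorn and Xue~(2015). The lattice case is due to F\'ary~(1950), and $\GG_i(d,3)$ is a piece of the optimal lattice.

\begin{Lemma}\label{cover}
Let $\Pi_n$ be rectangles whose side lengths tend to infinity. Suppose that all but a fraction $o(1)$ of $\Pi_n$ lies within distance $o(1)$ of a union of $N_n$ translates of $Q$. Then $N_n|Q|\geq(\vartheta(Q)-o(1))|\Pi_n|$.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{cover}:}
We may assume that $Q$ contains the disc of radius $a>0$ about the origin. Fix $\beta\in(0,1)$ and replace $Q$ by $(1+\beta)Q$ in every translate. A point that is still uncovered has distance at least $\beta a$ from the original union. So the part of $\Pi_n$ within distance $\beta a/2$ of this point belongs to the exceptional set. It follows that a maximal $\beta a$-separated set of uncovered points of $\Pi_n$ has $o(|\Pi_n|)$ elements. Adding a translate at each of them covers $\Pi_n$, and periodic repetition covers the plane. Thus $(N_n+o(|\Pi_n|))(1+\beta)^2|Q|\geq\vartheta(Q)|\Pi_n|$. Let $\beta\ra0$. \hfill$\Box$

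\subsection{Proof of Theorem~\ref{compare}}

We will cut the sample into blocks, one of which contains the bump. As a whole, this block may be extremely unlikely under $H_0$. Lemma~\ref{decomp} shows that an additive statistic cannot tell it from a short signed sum of much likelier blocks. Lemma~\ref{stable} shows that each of those has little effect on the statistic.

Let $\Omega:=\{0<w_1<\cdots<w_{B-1}<1\}$ and let $\mu$ be the uniform distribution on $\Omega$. Let $p_j$ and $p_{jk}$ be the densities of $w_j$ and of $(w_j,w_k)$ under $\mu$. They are log-concave. The \emph{gaps} of $w$ are the $B$ lengths into which it cuts $[0,1]$. For a graph $E$ on $\{1,\ldots,B-1\}$, call a function on $\Omega$ \emph{$E$-additive} if it is a sum of functions of single coordinates and of pairs of coordinates joined in $E$.

\begin{Lemma}\label{decomp}
Let $B$ be large and let $y\in\Omega$ be an ordered i.i.d.\ sample from a density on $[0,1]$ that is bounded by $r$. For $0<\pi\leq(rB)^{-5}$ let $\PP$ be the event that $p_j(y_j)\geq\pi$ for all $j$ and $p_{jk}(y_j,y_k)\geq\pi$ for all edges of $E$. Using additional randomness, one can construct an event $\DD\subset\PP$ with $\Pr(\PP\setminus\DD)\leq C/B$ and, on $\DD$, points $w^1,\ldots,w^R\in\Omega$ with nonrandom $R\leq(rB)^C$, such that

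(a) on $\DD$, every $E$-additive $f$ satisfies $|f(y)|\leq\sum_i|f(w^i)|$;

(b) $\Pr(\DD,\,w^i\in\cdot\,)\leq(rB)^C\pi^{-1}\mu(\cdot)$ for every $i$.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{decomp}:}
Put $\gamma:=(rB)^{-5}$ and $N:=\lceil5\gamma^{-3}\rceil$. Draw $\xi,\xi',\xi''$ from $\mu$, independently of each other and of $y$. Let $\DD$ be the part of $\PP$ on which the following hold.
\begin{itemize}
\item All gaps of $y,\xi,\xi',\xi''$ are at least $\gamma$.
\item All $p_j(\xi_j)$ and $p_{jk}(\xi_j,\xi_k)$ are at least $\gamma$.
\item For all $j\neq k$, the relative position of $\xi'_k$ in $(0,\xi'_j)$ or $(\xi'_j,1)$, which is a beta variable, takes a value at which its density is at least $\gamma$.
\end{itemize}
A random point in the unit interval or square falls where its density is below $\gamma$ with probability at most $\gamma$. Hence $\Pr(\PP\setminus\DD)\leq CB^2r\gamma\leq C/B$. From now on we work on $\DD$.

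\emph{Construction.} Walk from $\xi$ to $y$ in $N$ rounds. In each round, move the coordinates $j=1,\ldots,B-1$ in turn by $(y_j-\xi_j)/N$. Consider one move, from a point $\tilde y$ in coordinate $j$. The point $\tilde y$ differs by at most $1/N$ in each coordinate from a point of the segment $[\xi,y]$ with the same $j$th coordinate. Its gaps are therefore at least $1-2/(N\gamma)$ times those of that point, and in particular at least $\gamma/2$. Since $(1-2/(N\gamma))^B\geq\frac12$, log-concavity gives
\[
p_j(\tilde y_j)\geq\pi,\qquad p_{jk}(\tilde y_j,\tilde y_k)\geq\pi/2\quad\text{for all neighbours $k$ of $j$ in $E$.}
\]
Let $\omega$ be the image of $\xi'$ under the piecewise linear map that fixes $0$ and $1$ and sends $\xi'_j$ to $\tilde y_j$. Its gaps are at least $\gamma^2/2$, and $p_{jk}(\tilde y_j,\omega_k)\geq\gamma\,p_j(\tilde y_j)\geq\gamma\pi$ for all $k\neq j$. For a neighbour $k$ of $j$ and $0\leq l\leq N$ put $v_{kl}:=\omega_k+\frac lN(\tilde y_k-\omega_k)$. By log-concavity,
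\begin{equation}\label{plaus}
p_{jk}(\tilde y_j,v_{kl})\geq\gamma\pi .
\end{equation}
Let $\omega^{kl}$ be the image of $\xi''$ under the piecewise linear map that fixes $0$ and $1$ and sends $(\xi''_j,\xi''_k)$ to $(\tilde y_j,v_{kl})$. Its gaps are at least $\gamma^3/2>2/N$. So $\omega$ and $\omega^{kl}$ stay in $\Omega$ when up to two coordinates are moved by at most $1/N$.

\emph{Proof of (a).} Let $\Delta$ be the difference operator for moving coordinate $j$ by $(y_j-\xi_j)/N$. Let $\Delta_k$ be the one for moving coordinate $k$ by $(\tilde y_k-\omega_k)/N$. Every $E$-additive $f$ satisfies
\begin{equation}\label{identity}
\Delta f(\tilde y)=\Delta f(\omega)+\sum_{k:\,\{j,k\}\in E}\ \sum_{l=0}^{N-1}\Delta\Delta_kf(\omega^{kl}).
\end{equation}
To see this, consider each term of $f$. A term without $w_j$ contributes nothing. A term in $w_j$ alone contributes equally to $\Delta f(\tilde y)$ and $\Delta f(\omega)$, and nothing to the double sum. A term in $(w_j,w_k)$ appears only in the $k$th inner sum, which telescopes. Summing (\ref{identity}) over all moves expresses $f(y)$ as $f(\xi)$ plus a signed sum of $O(N^2B^2)$ values of $f$. Let the $w^i$ be $\xi$ and the arguments of these values.

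\emph{Proof of (b).} The claim is clear for $\xi$. Let $w$ be one of the four points in $\Delta\Delta_kf(\omega^{kl})$. Given $(y,\xi,\xi')$, the coordinates $w_j,w_k$ are fixed. The other coordinates have the conditional law under $\mu$ given that coordinates $j,k$ equal $(\tilde y_j,v_{kl})$. By (\ref{plaus}) their density is at most $(B-1)!/(\gamma\pi)$. As $\mu$ has density $(B-1)!$, it remains to bound the density of $(w_j,w_k)$ by $(rB)^C$ on the event that the gaps of $y$ and $\xi$ are at least $\gamma$. We have
\[
w_j=(1-\theta)\xi_j+\theta y_j,\qquad w_k=(1-\tau)\omega_k+\tau\bigl((1-\theta')\xi_k+\theta'y_k\bigr)
\]
with nonrandom $\theta,\theta',\tau\in\{0,\frac1N,\ldots,1\}$ and $|\theta-\theta'|\leq\frac1N$. Single coordinates of $\xi$ and $y$ have densities at most $rB$, and pairs have densities at most $(rB)^2$. Thus $w_j$ has density at most $2rB$. If $\tau<1$, then given $(y,\xi)$ the density of $w_k$ is at most $2NB/\gamma$. If $\tau=1$, then $\theta,\theta'\geq\frac13$ or $1-\theta,1-\theta'\geq\frac13$. Conditioning on $\xi$ or on $y$, respectively, bounds the joint density by $9(rB)^2$. The two points in $\Delta f(\omega)$ are treated in the same way, using $p_j(\tilde y_j)\geq\pi$ and the density of $w_j$ alone. \hfill$\Box$

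\begin{Lemma}\label{stable}
Let $W=(W_a)$ have finitely many independent components with laws $\mu_a$, and let $T(W)=\sum_{a,a'}T_{aa'}(W_a,W_{a'})$. Consider a random modification, independent of $W$, that either does nothing or replaces one component $W_A$ by a value $V$. Suppose that $\Pr(A=a,V\in\cdot\,)\leq\kappa\mu_a(\cdot)$ for all $a$, where $0<\kappa\leq1$. Then the modified vector $W'$ satisfies
\[
\Pr\bigl(|T(W)|<R\,|T(W')-T(W)|\bigr)\leq CR\kappa^{1/30}\qquad\text{for all }R\geq1 .
\]
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{stable}:}
For a function $p$ on a discrete cube, let $\partial_ip$ be its increment in direction $i$. Let $\Gamma(p,R)$ be the probability that $|p(\sigma)|<R|\partial_ip(\sigma)|$ for a uniform vertex $\sigma$ and a uniform direction $i$.

Call $p$ on $\{0,1\}^\nu$ \emph{regular} if each $\partial_ip$ has constant sign and $e_i:=\max|\partial_ip|\leq3\min|\partial_ip|$. For regular $p$, the argument of Erd\H{o}s~(1945) gives
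\begin{equation}\label{erdos}
\Gamma(p,R)\leq14R\nu^{-1/2}.
\end{equation}
Indeed, we may assume that $p$ is increasing and $e_1\geq e_2\geq\cdots$. Take $i$ with $e_i>0$ and fix the coordinates after $i$. Each upward step raises $p$ by at least $e_i/3$, so the set $\{|p|<Re_i\}$ contains no chain with more than $7R$ elements. It is thus a union of at most $7R$ antichains, and by Sperner's theorem it has probability at most $7Ri^{-1/2}$. Averaging over $i$ gives (\ref{erdos}).

Next let $p$ have degree at most two on $\{0,1\}^N$, where $N=\nu^7+1$. Pick a uniform $\sigma$ and a uniform set of $\nu$ directions. Each $\partial_ip$ is an affine, hence regular, function of the other $\nu^7$ coordinates. By (\ref{erdos}), the inequalities $|\partial_{i'}\partial_ip|\leq|\partial_ip(\sigma)|/(2\nu)$ hold for all chosen $i\neq i'$, except with probability $\nu^2\cdot28\nu\cdot\nu^{-7/2}$. They imply that $p$ is regular on the subcube through $\sigma$ spanned by the chosen directions. Given this subcube, $\sigma$ is uniform on it. A second use of (\ref{erdos}) yields
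\begin{equation}\label{quad}
\Gamma(p,R)\leq42R\nu^{-1/2}.
\end{equation}

Now let $\phi_a\leq\kappa$ be the $\mu_a$-density of $\Pr(A=a,V\in\cdot\,)$. The density of $W'$ with respect to the law of $W$ is $1+\sum_a(\phi_a(W_a)-\Ex\phi_a)$. Its variance is at most $\kappa\sum_a\Ex\phi_a\leq\kappa$. So one modification moves the law of $W$ by at most $\sqrt\kappa$ in total variation, and up to $N$ independent ones move it by at most $N\sqrt\kappa$.

Take $N$ independent modifications, and let $W^\sigma$ be the result of applying those with $\sigma_i=1$. They affect distinct components, except with probability $N^2\kappa$. In that case $p(\sigma):=T(W^\sigma)$ has degree at most two, and (\ref{quad}) applies. Condition on $(\sigma,i)$ with $\sigma_i=0$; such pairs have total probability $\frac12$. The $i$th modification is then independent of $W^\sigma$, and it changes $T$ by $\partial_ip(\sigma)$. The probability in the lemma is therefore at most $84R\nu^{-1/2}+N^2\kappa+N\sqrt\kappa$. Take $\nu:=\lceil\kappa^{-1/15}\rceil$. \hfill$\Box$

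\medskip
We now prove the theorem. Let $T$ be the statistic (\ref{T}) minus its critical value.

\medskip
\noindent{\bf Step 1: Blocks.}
Choose $0=i_0<i_1<\cdots<i_M=n+1$ with $B_a:=i_a-i_{a-1}\in[L^6,3L^6]$. Put $X_{(0)}:=0$, $X_{(n+1)}:=1$ and $S:=(X_{(i_a)})_a$. Block $a$ is the interval between $X_{(i_{a-1})}$ and $X_{(i_a)}$. Let $\ell_a$ be its length, and let $W_a$ be its $B_a-1$ interior order statistics, rescaled to $[0,1]$. Under $H_0$ and given $S$, the $W_a$ are independent with uniform laws $\mu_a$. For fixed $S$, the statistic $T$ has the form required in Lemma~\ref{stable}.

Let $G$ be the event that $I$ lies in a block $A$ with $|n\ell_A-B_A|\leq\sqrt{B_A\log L}$, at distance at least $\ell_A/\sqrt L$ from both of its ends. If $S$ has its null law and is independent of $I$, then $\Pr(G)\ra1$. Indeed, by the inequalities of Chebyshev and Cauchy--Schwarz, the blocks that violate the length condition have expected total length $O((\log L)^{-1/2})$. The other blocks are longer than $I$ by a factor of at least $L^4/2$.

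On $G$, the likelihood ratio of $S$ for the given $I$ is
\[
(1-\eps)^n\Bigl(1+\frac\eps{(1-\eps)\ell_A}\Bigr)^{B_A-1}
=\exp\Bigl\{n\eps\Bigl(\frac{B_A-1}{n\ell_A}-1\Bigr)+O\Bigl(\frac{m^2}{L^6}\Bigr)\Bigr\}=1+o(1),
\]
since $n\eps\leq m\leq L^2$. Up to an error $o(1)$ in total variation we may therefore generate the alternative as follows. Draw $(S,W)$ under $H_0$ and draw $I$ independently. On $G$, replace $W_A$ by a fresh ordered sample $y$ of size $B_A-1$ from the density $1-\eps'+\eps'1_{I'}/|I'|$. Here $I'$ is the rescaled interval and $\eps'\leq\eps/\ell_A\leq2m/B_A$. This density is bounded by $r$. We work in this model from now on, and we write $B=B_A$.

Let $E$ consist of the pairs of $\JJ$ with both ranks interior to block $A$, and number the ranks within the block. Let $\HH$ be the event that $G$ holds and no pair of $E$ satisfies (\ref{large}). These pairs are near $I$, so
\begin{equation}\label{H}
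\Pr(\HH)\geq1-\Pr(\EE)-o(1).
\end{equation}

\medskip
\noindent{\bf Step 2: The marginal densities at $y$.}
Suppose one or two coordinates cut $[0,1]$ into pieces of lengths $t_i/B$, with rank differences $c_i$. The largest probability of a multinomial distribution with $B$ trials and at most three cells is at least $(B+1)^{-2}$. Applying this with cell probabilities $c_i/B$ shows that the corresponding density $p_j$ or $p_{jk}$ is at least
\begin{equation}\label{dirichlet}
B^{-4}\exp\Bigl(-\sum_iK(c_i,t_i)\Bigr).
\end{equation}
Let $\zeta\sim\mu_A$ be the probability integral transform of $y$. Proposition~2.1 of D\"umbgen~(1998) gives
\[
\Pr\bigl(K(j,B\zeta_j)+K(B-j,B(1-\zeta_j))>h\bigr)\leq2e^{-h}\qquad(h>0).
\]
So w.h.p.\ all these sums are at most $2\log B$. Also $\max_j|B\zeta_j-j|\leq\sqrt{B\log L}$ w.h.p., by the Dvoretzky--Kiefer--Wolfowitz inequality. Since $I'$ has distance at least $L^{-1/2}$ from $0$ and $1$,
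\[
|\zeta_j-y_j|\leq\eps'\min\bigl(1,\ \sqrt L\,y_j,\ \sqrt L\,(1-y_j)\bigr).
\]
Hence $|By_j-j|\leq2\sqrt{B\log L}$. By (\ref{perturb}), both $K(j,By_j)$ and $K(B-j,B(1-y_j))$ are at most
\[
2\log B+2\eps'\sqrt{LB\log L}=O(\log L).
\]
For the middle piece apply (\ref{perturb}) with $t'=n\ell_A(y_k-y_j)$. This gives
\[
K\bigl(k-j,B(y_k-y_j)\bigr)\leq K_{jk}+4\log L .
\]
By (\ref{dirichlet}), and apart from an event of probability $o(1)$, the event $\HH$ thus implies the event $\PP$ of Lemma~\ref{decomp} with
\[
\pi:=L^{-C_1}(rL)^{C_0}/n ,
\]
where $C_1$ is universal. Here we used $\log r=o(L)$, which ensures $(rL)^{C_0}\leq n$ and $\pi\leq(rB)^{-5}$.

\medskip
\noindent{\bf Step 3: The bump does not change the decision.}
Apply Lemma~\ref{decomp} conditionally on $(S,I)$. The change in $T$ caused by replacing $W_A$ with a point $w$ is an $E$-additive function $f(w)$. So $|f(y)|\leq\sum_i|f(w^i)|$ on $G\cap\DD$.

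For each $i$, consider the modification that replaces $W_A$ by $w^i$ on $G\cap\DD$ and otherwise does nothing. It also does nothing if block $A$ has fewer than $i$ such points. Given $S$, it is independent of $W$. Moreover $\Pr(G,A=a\,|\,S)\leq CL^6/n$. By Lemma~\ref{decomp}, there is a universal $C_2$, not depending on $C_0$, such that there are at most $R:=(rL)^{C_2}$ modifications and each satisfies the hypothesis of Lemma~\ref{stable} with $\kappa:=(rL)^{C_2-C_0}$.

Take $C_0:=62C_2$. Then $R^2\kappa^{1/30}\ra0$, so w.h.p.\ $|f(w^i)|\leq|T(W)|/R$ for all $i$. Apart from an event of probability $o(1)$, we conclude that $|f(y)|\leq|T(W)|$ on $\HH$. If in addition $T(W)\leq0$, then $T(W)+f(y)\leq0$ and the test accepts.

\medskip
\noindent{\bf Step 4: Conclusion.}
Given $S$, the events $\HH$ and $\{T(W)\leq0\}$ are independent. Splitting according to the value of $A$ gives $\Pr(\HH\,|\,S)=\sum_aH_a(\ell_a)$ for functions $H_a$ with $0\leq H_a\leq C/M$. Any two of the $\ell_a$ involve only $O(L^6)$ uniform spacings. Their joint law is therefore within $O(L^6/n)$ in total variation of a product of gamma laws (Diaconis and Freedman, 1987). So the variance of $\Pr(\HH\,|\,S)$ tends to $0$, and
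\[
\Pr\bigl(\HH,\ T(W)\leq0\bigr)\geq(1-\alpha)\Pr(\HH)-o(1).
\]
The theorem follows from Step 3 and (\ref{H}). \hfill$\Box$

\subsection{Proof of Theorems~\ref{opt} and~\ref{rw}}

\noindent{\bf Lower bounds.}
Suppose an additive test on $\JJ$ has asymptotic power one uniformly over the class in question. Fix $\delta\in(0,\frac12)$.

For Theorem~\ref{opt}(b), let $m$ range over $[L^\delta,L^{1-\delta}]$, choose $\lam$ such that $z=b_n$, and put
\[
\rho(m):=b_n\sqrt m,\qquad Q:=\{(y_1,y_2):\ y_1\leq0\leq y_2,\ y_2-y_1\leq1\}.
\]
For Theorem~\ref{rw}, let $m$ range over $[L^{1+\delta},L^{2-\delta}]$, choose $\lam$ to give equality in (\ref{RW}), and put
\[
\rho(m):=\tfrac23\sqrt{2Lm},\qquad Q:=\{(y_1,y_2):\ |y_1|+|y_2|\leq1\}.
\]
Place $I$ at random. Theorem~\ref{compare} gives $\Pr(\EE)\ra1$, uniformly in $m$. Apply Lemma~\ref{triangle} or Lemma~\ref{diamond}(a), together with (\ref{s}) and $\sqrt m=o(\rho)$. It follows that w.h.p.\ the point $(j_I,j_I+m)$ lies within distance $o(\rho)$ of $\JJ+\rho(m)Q$.

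The variable $j_I-1$ is binomial with a success probability that is uniform on $[0,1-m/n]$. Each of its values thus has probability at most $1/(n-m)$. Consequently, for every $m$ in the range, $(y,y+m)$ lies within distance $o(\rho)$ of $\JJ+\rho(m)Q$ for all $y\in[0,n]$ outside a set of measure $o(n)$.

Consider a level $[m_i,m_{i+1})$ inside the range, and put $\rho_i:=\rho(m_i)$. On this level $\rho(m)\sim\rho_i=o(\eta m_i)$. So all but a fraction $o(1)$ of the parallelogram
\[
\bigl\{(y,y+m):\ 0\leq y\leq n,\ \ m_i+2\rho_i\leq m\leq m_{i+1}-2\rho_i\bigr\}
\]
lies within distance $o(\rho_i)$ of $\JJ+\rho_iQ$. Only pairs with $m_i\leq k-j<m_{i+1}$ take part in this. Shear the parallelogram into a rectangle and rescale by $\rho_i$. Lemma~\ref{cover} shows, uniformly in $i$, that the number of these pairs is at least
\[
(1-o(1))\,\frac{\vartheta(Q)}{|Q|}\,\frac{n\eta m_i}{\rho_i^2}.
\]
For the triangle $\vartheta(Q)/|Q|=3$, and the bound is $(3-o(1))n\eta/b_n^2$. For the $\ell^1$-ball $\vartheta(Q)/|Q|=\frac12$, and the bound is $(\frac9{16}-o(1))n\eta/L$. There are $(1-2\delta-o(1))\eta^{-1}\log L$ levels. Summing and letting $\delta\ra0$ proves both lower bounds.

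If $\#\JJ=o(n\log L)$, choose $b_n\ra\infty$ so slowly that $b_n^2\,\#\JJ=o(n\log L)$ and $\log b_n=o(\log L)$. A test with optimal detection has asymptotic power one uniformly over the class in Theorem~\ref{opt}(b). So the lower bound just proved gives the negative claim of Theorem~\ref{opt}(a).

\medskip
\noindent{\bf Upper bounds.}
We show that $P(\JJ_{opt}(b,\delta))\ra\infty$ in probability if $z\geq b$ and $z\ra\infty$, and that $P(\JJ_{RW}(\delta))\ra\infty$ in probability under (\ref{RW}). By Proposition~\ref{boole} and (\ref{sizes}) this proves the remaining claims. For Theorem~\ref{opt}(b) take $b=b_n$, and for Theorem~\ref{opt}(a) take $b$ to be a large constant.

In all cases $z\ra\infty$ and $m\geq z^2$, so (\ref{s}) applies. We distinguish cases according to $s$. Let $i$ be the level with $m_i\leq s<m_{i+1}$; then $m_i/m\ra1$ in probability. \emph{Rounding inward} means rounding $j_I$ up and $k_I$ down to the relevant grid.

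\emph{Both sets, large $s$.} Let $s>s_0$, where $\CC(s_0)$ is the coarse part of the set. Rounding inward gives a pair in $\CC(s_0)$ with $c\geq(1-\beta)s$, where $\beta:=1/(2\sqrt{L_s})\leq\frac12$. Put $m':=m-z\sqrt m/2$. By (\ref{s}) and (\ref{ratio}), w.h.p.\ $s\geq m'$ and $t/c\leq\lam/m'$. Then
\[
K_{jk}\geq c\,\psi(1-\lam/m')\geq(1-\beta)K(m',\lam).
\]
By (\ref{slope}) we have $\sqrt{2K(m',\lam)}\geq\sqrt{2L_{m_*}}+z/2\geq\sqrt{2L_m}+z/2$. Since $m/4\leq c\leq s\leq2m$ w.h.p., we obtain $Z_{jk}-\sqrt{2L_c}\geq z/4-O(1)$.

\emph{The set $\JJ_{opt}$, $s\leq Lb^2$.} We have $m_i\geq b^2/4$ w.h.p., because $m\geq b^2$. Let $d$ be the spacing of level $i$, and round inward to $(j',k')$. Exactly one of $(j',k')$, $(j'+d,k')$ and $(j',k'-d)$ has a sum divisible by $3d$. Call it $(j,k)$. Since $3d\leq(1-\delta+o_p(1))z\sqrt m$, w.h.p.
\[
c\geq s-3d\geq m_*+\delta z\sqrt m/2 .
\]
So the pair lies in $\GG_i(d,3)$. Its interval is contained in $I$, so $t\leq\lam$. By (\ref{slope}), w.h.p.
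\[
Z_{jk}\geq\sqrt{2K(c,\lam)}\geq\sqrt{2L_{m_*}}+\frac{c-m_*}{\sqrt c}\geq\sqrt{2L_c}+\frac{\delta z}3 .
\]

\emph{The set $\JJ_{RW}$, $L^{1+\delta}\leq m_i\leq L^{2-\delta}$.} The $\ell^1$-balls of radius $d$ around the points of $(d\mathbb Z)^2$ with coordinate sum in $2d\mathbb Z$ tile the plane. So $\GG_i(d,2)$ contains a pair within $\ell^1$-distance $d$ of $(j_I,k_I)$, unless $j_I\leq d$ or $k_I>n-d$. In these two cases $(j_I,k_I)$ is itself one of the boundary pairs. Now apply Lemma~\ref{diamond}(b) with $\delta/2$ in place of $\delta$, and note that $L_c\leq L$.

\emph{The set $\JJ_{RW}$, the remaining $s\leq L^2$.} Condition (\ref{RW}) gives $m\geq2L_m$ and $x\geq\sqrt{2L_m/m}$. So w.h.p.\ $m_i\geq L$ and $x\geq\sqrt{L/m_i}$. Rounding inward loses at most $\frac15\sqrt{Lm_i}\leq xs/5$ ranks. By (\ref{ratio}) we have $1-t/c=x+O_p(m^{-1/2})$. Hence (\ref{psi}) yields
\[
Z_{jk}\geq x\sqrt m\,\sqrt{(1-x/5)(1+2x/3)}-O_p(1)\geq x\sqrt m-O_p(1)\geq\sqrt{2L_c}+b_n-O_p(1).
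\]
This completes the proof. \hfill$\Box$

\subsection{Proof of Propositions~\ref{boundary} and~\ref{fixed}}

Consider $M$ alternatives $\Pr_i$ whose likelihood ratios $\Lambda_i$ are nondecreasing functions of the counts in $M$ disjoint intervals. For $\tau>0$ put $Y:=M^{-1}\sum_i\min(\Lambda_i,\tau)$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the null variance of $Y$ is at most $\tau/M$. The average type II error of a level $\alpha$ test $\phi$ is therefore at least
\begin{equation}\label{second}
\Ex_0(1-\phi)Y\geq(1-\alpha)\min_i\Pr_i(\Lambda_i\leq\tau)-\sqrt{\tau/M}.
\end{equation}

\medskip
\noindent{\bf Proof of Proposition~\ref{boundary}:}
Sufficiency is part of Theorem~\ref{opt}(a). For necessity we pass to a subsequence on which $z\leq b$ for a constant $b>0$, and to further subsequences as needed. By (\ref{psi}),
\begin{equation}\label{excess}
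m_*-\lam\leq\sqrt{2m_*L_{m_*}},\qquad m-\lam\leq\sqrt{2m_*L_{m_*}}+b\sqrt m .
\end{equation}
If $\lam/n$ stays away from $0$, then $m-\lam=O(\sqrt n)$. As $\lam\leq n/2$, the Kullback--Leibler divergence $\Ex_0\log(1/\Lambda_1)$ for a single location is then bounded, and the power cannot tend to one.

Now let $\lam=o(n)$. Then $m_*=o(n)$ and $m=o(n)$. Take $M:=\lfloor n/\lam\rfloor$ disjoint locations. If $m$ is bounded, then $I$ is empty with probability bounded away from $0$, and (\ref{second}) with $\tau=1$ gives the claim.

If $m\ra\infty$, put $\nu:=m_*-\sqrt{m_*}$. Then $\nu\geq m-(b+1)\sqrt m$, so the count in $I$ is at most $\nu$ with probability bounded away from $0$. Also $\nu\geq\lam$ by (\ref{perturb}), since $m_*\ra\infty$ and $K(m_*,\lam)\ra\infty$. When the count is at most $\nu$,
\[
\log\Lambda_i\leq\nu\log\frac m\lam-(n-\nu)\eps\leq K(\nu,\lam)+(\nu-\lam)\eps .
\]
The last term is $o(1)$ by (\ref{excess}). By (\ref{slope}) we have $\sqrt{2K(\nu,\lam)}\leq\sqrt{2L_{m_*}}-1$, so $\log M-K(\nu,\lam)\ra\infty$. Thus (\ref{second}) gives the claim with some $\tau=o(M)$. \hfill$\Box$

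\medskip
\noindent{\bf Proof of Proposition~\ref{fixed}:}
Let the test use at most $N$ intervals, where $n\leq N=n^{1+o(1)}$. Their endpoints and the multiples of $1/N$ cut $[0,1]$ into at most $3N$ cells, and the test is a function of the cell counts. The cells shorter than $1/(6N)$ have total length at most $\frac12$. So there are $M\geq N/2$ cells with lengths in $[1/(6N),1/N]$.

Take $\lam:=n^{-2}$, and let $m\ra\infty$ so slowly that $m\log(mN/n)=o(L)$. Then $m_*<1$, so $z\ra\infty$. Let the $i$th alternative have $I$ inside the $i$th of these cells. If this cell has length $\ell$ and count $\nu$, then the likelihood ratio of the cell counts is
\[
\Lambda_i=(1-\eps)^n\Bigl(1+\frac\eps{(1-\eps)\ell}\Bigr)^\nu\leq\Bigl(1+\frac{12mN}n\Bigr)^\nu .
\]
Under $\Pr_i$ we have $\nu\leq2m$ w.h.p., and then $\Lambda_i\leq n^{o(1)}$. By (\ref{second}) with $\tau=\sqrt n$, the average power is at most $\alpha+o(1)$. \hfill$\Box$

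\subsection*{References}

\begin{description}
\item[]{\sc Ameen, T. and Hajek, B.} (2026). Detecting planted structure in circular data. arXiv:2601.05993.
\item[]{\sc Arias-Castro, E., Donoho, D.L. and Huo, X.} (2005). Near-optimal detection of geometric objects by fast multiscale methods. {\sl IEEE Trans. Inform. Theory \textbf{51}}, 2402--2425.
\item[]{\sc Chan, H.P. and Walther, G.} (2013). Detection with the scan and the average likelihood ratio. {\sl Statist. Sinica \textbf{23}}, 409--428.
\item[]{\sc Diaconis, P. and Freedman, D.} (1987). A dozen de Finetti-style results in search of a theory. {\sl Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23}}, 397--423.
\item[]{\sc Diakonikolas, I., Harsha, P., Klivans, A., Meka, R., Raghavendra, P., Servedio, R.A. and Tan, L.-Y.} (2010). Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. {\sl Proc. 42nd ACM Symposium on Theory of Computing}.
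\item[]{\sc Diakonikolas, I., Kane, D.M., Liu, S. and Pittas, T.} (2025). PTF testing lower bounds for non-Gaussian component analysis. {\sl Proc. 66th IEEE Symposium on Foundations of Computer Science}.
\item[]{\sc D\"umbgen, L.} (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. {\sl Ann. Statist. \textbf{26}}, 288--314.
\item[]{\sc D\"umbgen, L. and Spokoiny, V.G.} (2001). Multiscale testing of qualitative hypotheses. {\sl Ann. Statist. \textbf{29}}, 124--152.
\item[]{\sc Erd\H{o}s, P.} (1945). On a lemma of Littlewood and Offord. {\sl Bull. Amer. Math. Soc. \textbf{51}}, 898--902.
\item[]{\sc F\'ary, I.} (1950). Sur la densit\'e des r\'eseaux de domaines convexes. {\sl Bull. Soc. Math. France \textbf{78}}, 152--161.
\item[]{\sc Fromont, M., Grela, F. and Le Gu\'evel, R.} (2021). Minimax and adaptive tests for detecting abrupt and possibly transitory changes in a Poisson process. arXiv:2106.04333.
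\item[]{\sc Januszewski, J.} (2010). Covering the plane with translates of a triangle. {\sl Discrete Comput. Geom. \textbf{43}}, 167--178.
\item[]{\sc Joag-Dev, K. and Proschan, F.} (1983). Negative association of random variables with applications. {\sl Ann. Statist. \textbf{11}}, 286--295.
\item[]{\sc Kane, D.M.} (2014). The correct exponent for the Gotsman--Linial conjecture. {\sl Comput. Complexity \textbf{23}}, 151--175.
\item[]{\sc K\"ohne, J. and Mies, F.} (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\item[]{\sc Li, H., Munk, A., Sieling, H. and Walther, G.} (2020). The essential histogram. {\sl Biometrika \textbf{107}}, 347--364.
\item[]{\sc Rivera, C. and Walther, G.} (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. {\sl Scand. J. Statist. \textbf{40}}, 752--769. arXiv:1211.2859.
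\item[]{\sc Sharpnack, J. and Arias-Castro, E.} (2016). Exact asymptotics for the scan statistic and fast alternatives. {\sl Electron. J. Statist. \textbf{10}}, 2641--2684.
\item[]{\sc Sriamorn, K. and Xue, F.} (2015). On the covering densities of quarter-convex disks. arXiv:1411.4409.
\item[]{\sc Walther, G.} (2010). Optimal and fast detection of spatial clusters with scan statistics. {\sl Ann. Statist. \textbf{38}}, 1010--1033.
\item[]{\sc Walther, G. and Perry, A.} (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. {\sl J. Roy. Statist. Soc. Ser. B \textbf{84}}, 1608--1639.
\end{description}

\end{document}
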